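\documentclass[10pt,twocolumn]{article}
\usepackage[margin=1.5cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\defterm}[1]{\underline{\textit{#1}}}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\M}[1]{\mathit{#1}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\nop}{\M{nop}}
\newcommand{\bad}{\M{bad}}

\begin{document}

\title{HTN Acting with Unboundedly Many Requests:\\
A Trichotomy for Non-Recursive Propositional Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In de Silva's formalism for Hierarchical Task Network (HTN) acting, every run of an agent that receives tasks from its environment is matched by a run in which all of those tasks are present from the start. We ask how many such requests must be considered in order to find out whether the agent can reach a bad state. We answer this for propositional, non-recursive domains. The answer depends on a \emph{rank}: the number of atoms in positive between state-constraints, plus one if negated between state-constraints are combined with failure recovery. At rank 0 the problem is 3-EXPSPACE-complete, and a quadruply exponential number of requests is sufficient and, in the worst case, necessary. At rank 1 it is Ackermann-complete. At higher ranks it is undecidable, and no computable number of requests suffices. In particular, enabling recovery can make the problem undecidable even though every request can take only boundedly many steps.
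\end{abstract}

\section{Introduction}

Hierarchical Task Network (HTN) acting \cite{deSilva} uses the recipes of HTN planning \cite{Erol} to control an agent directly. The agent interleaves the refinement of tasks with the execution of actions, and it recovers from failure by replacing a blocked recipe with an untried one. The accompanying \textsf{Sense-Reason-Act} algorithm also accepts new tasks, which we call \emph{requests}, while it is running. Theorem~4 of \cite{deSilva} shows that any run of this algorithm performs the same actions as some execution of a static task network, namely the one containing all the requests received.

That theorem suggests a way to verify an agent: check the static networks. If the domain is propositional and non-recursive, then each network has finitely many executions. However, the theorem gives no bound on the size of the network. One would like to strengthen it with a \emph{cut-off}, i.e., a number of requests that suffices to expose any reachable bad state. This paper determines how far such a strengthening is possible.

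Past work on the complexity of HTNs has concentrated on planning for a given task network. That problem is undecidable in general \cite{Erol}, but NEXPTIME-complete for propositional, non-recursive domains \cite{Alford}. The Ackermann-complete fragments of Dekker and Behnke \cite{Dekker}, who also use Petri nets, and the undecidable ones of Tang and Bercher \cite{Tang} rely on recursion. Planning becomes decidable if primitive tasks may be inserted freely \cite{Geier}, or if interleaving is bounded \cite{Bala}. In our setting the tasks that arrive may be non-primitive, and their methods may be abandoned during execution.

There is also a large body of work on verifying arbitrarily many identical processes \cite{Esparza}, from which we borrow several ideas. Counting the processes in each local state goes back to \cite{German}. Conditions on all other processes act as zero tests in guarded protocols \cite{Emerson}, and broadcasts act as transfers between counters \cite{EFM}. The work closest to our 3-EXPSPACE bound is that of Baumann et al., who store the name of a Petri net place on the stack of a thread \cite{Baumann20}, and prove 3-EXPSPACE-completeness for recursive threads with a context bound given in binary \cite{Baumann22}. Our requests have only polynomial depth, so we spread a name over parallel subtasks, and we must prevent recovery from corrupting it. Finally, Bravetti and Zavattaro \cite{Bravetti} show that failure handling can affect decidability in process calculi. Their operators differ from replacement, which is enabled when a task cannot proceed.

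Our contribution is the classification in Table~\ref{tab}, together with corresponding bounds on cut-offs. It depends on two kinds of constraint. A \emph{protection} requires a literal to hold throughout an interval, and a \emph{wait}, which is a negated protection, requires it to fail at some point in the interval. Neither waits nor recovery changes the complexity alone, but together they cost exactly as much as one more protected atom. For waits we use the execution rule that \cite{deSilva} gives in a footnote.

\begin{table}[t]
\centering\small
\begin{tabular}{c|ll}
Protected & No waits, or & Waits and\\
atoms & no recovery & recovery\\ \hline
0 & 3-EXPSPACE-complete & Ackermann-complete\\
1 & Ackermann-complete & undecidable\\
$\geq 2$ & undecidable & undecidable
\end{tabular}
\caption{Deciding whether some collection of requests can lead to a bad state, in propositional, non-recursive domains.}
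\label{tab}
\end{table}

\section{Background: HTN Acting}
\label{sec:back}

We summarise the semantics of \cite[Definitions 2--12]{deSilva} for the \defterm{propositional} case, where atoms and tasks have no arguments.

A \defterm{state} is a set of atoms. A task is either non-primitive or an \defterm{action}, which has a precondition (a conjunction of literals), an add-list and a delete-list. All three are empty for the action $\nop$. A \defterm{task network} $[S,\phi]$ comprises a set $S$ of labelled tasks $(n:t)$ and a conjunction $\phi$ of possibly negated constraints. These are ordering constraints $(n\prec n')$, and before, after and between state-constraints $(l,n)$, $(n,l)$ and $(n,l,n')$, where $l$ is a literal. We call $(n,l,n')$ a \defterm{protection}, and $\neg(n,l,n')$ a \defterm{wait}.

A \defterm{domain} $\DD$ defines the actions and a set of \defterm{methods}, each of which pairs a non-primitive task with a task network, its \emph{body}. As in \cite{deSilva}, a body has consistent ordering constraints and at least two tasks, one of which is last and carries no after state-constraint. We write $\tuple{t_1;\ldots;t_k}$ for a sequential body that includes all implied ordering constraints. An entry $\{t,t'\}$ stands for two tasks that are not ordered relative to each other.

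A \defterm{configuration} comprises a network of \emph{pending} tasks, a state, and a set of \defterm{reduction couples}. The couple $\tuple{S',D}$ of a reduced task records the tasks $S'$ into which it has been refined, including executed actions, and its untried bodies $D$. There is also a top-level couple, which contains all tasks and has no untried bodies. A pending task is \defterm{primary} if the ordering constraints do not require another pending task to go first. There are three kinds of execution.

\textbf{Reduction.}
A primary non-primitive task is exchanged for one of its bodies, and a couple is created for it. Constraints on the start or end of the task now refer to $\M{fst}[N]$ or $\M{lst}[N]$, respectively, where $N$ is the set of new labels. Within couples and such expressions, the new tasks take the place of the old one.

\textbf{Action.}
We call a possibly negated after or between state-constraint \defterm{open} if its left end is an executed action or $\M{lst}[\emptyset]$. A negated before or after state-constraint demands the complement of its literal. A configuration is \defterm{frozen} if some open protection, or some open (possibly negated) after state-constraint, demands a literal that is false. These constraints are relevant to \emph{every} action \cite[Definition 5]{deSilva}. Thus, a primary action $n$ is \defterm{applicable} if
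\begin{itemize}
\item the configuration is not frozen;
\item its precondition holds, and so do the before state-constraints on $n$ or on $\M{fst}[\{n,\ldots\}]$; and
\item $l$ is false for each remaining wait $\neg(x,l,x')$ in which $x'$ mentions $n$.
\end{itemize}
Executing $n$ updates the state, and removes $n$ from the network and from $\M{lst}[\,]$ expressions. It also removes the ordering and before state-constraints that $n$ realises, the after state-constraints that were open, and the between state-constraints whose right end mentions $n$. Finally, every open wait $\neg(x,l,x')$ with $l$ false in the new state is \defterm{released}, i.e., removed. This treatment of waits is the one in the footnote preceding Definition~5 of \cite{deSilva}.

\textbf{Replacement.}
A couple $\tuple{S',D}$ is \defterm{blocked} if $S'$ contains a primary task, and each primary task in $S'$ is an inapplicable action or a non-primitive task with no method. The pending tasks of $S'$ may then be exchanged for a body in $D$, which is deleted from $D$. Expressions $\M{fst}[\,]$ and $\M{lst}[\,]$ containing all the discarded tasks are redirected to the new ones, and constraints that still mention a task of $S'$ are dropped. Couples that include $S'$ are updated, and other couples with a discarded task are dropped. The replacement is a \defterm{jump} if some couple strictly within $S'$ had an untried body.

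An \defterm{execution trace} is a finite sequence of configurations linked by executions, starting with only the top-level couple. It is \defterm{successful} if no task is pending at the end.

\subsection*{A Running Example}

Suppose that a rover serves each request for a soil sample with the body $\tuple{\M{drill};\M{deliver}}$ and the protection $(\M{drill},\M{cold},\M{deliver})$. (We identify labels with their tasks when this is unambiguous.) Another request defrosts the sample bay with $\tuple{\M{heat};\M{cool}}$, where $\M{heat}$ deletes $\M{cold}$ and $\M{cool}$ adds it. If any sample is on board, then $\M{heat}$ freezes the configuration. Completing a defrost therefore certifies that the number of samples on board is zero.

Suppose also that a report is handled by $\tuple{\M{send};\M{erase}}$ with the wait $\neg(\M{send},\M{offline},\M{erase})$, or else by $\tuple{\M{archive};\nop}$. While the rover stays offline, a report that was sent is blocked, and recovery may archive it. One moment online releases the waits of all such reports. Without recovery, this only adds possible behaviours. With recovery it also removes some, because those reports are no longer blocked.

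\section{Preliminaries and Assumptions}

Throughout, domains are propositional and \defterm{non-recursive}: the graph linking each task to the tasks in its bodies is acyclic.

\begin{definition}[Request System]
A \defterm{request system} is a tuple $P=\tuple{\DD,\II,E,\bad,\mu}$, where $\DD$ is a domain, $\II$ a state, and $\bad$ an atom. The set $E$ contains the possible \defterm{requests}, each of which is a non-primitive task with a method or an action with an empty precondition. The \defterm{mode} $\mu$ says which replacements are allowed in traces: \emph{all}, those that are \emph{jump-free}, or \emph{none}. The first two modes are \defterm{with recovery}.
\end{definition}

\begin{definition}[Safety and Cut-Off]
A \defterm{batch} of size $N$ is a task network with no constraints that comprises $(0:\nop)$ and $N$ labelled tasks from $E$, possibly with repetition. System $P$ is \defterm{unsafe} if some batch has a trace from $\II$ whose last state contains $\bad$. Its \defterm{cut-off} is the least size of such a batch, or $0$ if there is none.
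\end{definition}

In mode \emph{all}, a system is unsafe exactly when \textsf{Sense-Reason-Act} can reach $\bad$ while observing only tasks from $E$, and the cut-off is then the least number of observations needed. One direction is Theorem~4 of \cite{deSilva}. For the other, the algorithm can observe the whole batch in its first iteration and then follow the trace.

\begin{definition}[Rank]
An atom is \defterm{protected} if it occurs in a protection in $\DD$. The \defterm{rank} of $P$ is the number of protected atoms, plus one if $\DD$ contains a wait and $\mu$ is with recovery.
\end{definition}

We write $|P|$ for the size of $P$, and define $\exp_0(x)=x$ and $\exp_{i+1}(x)=2^{\exp_i(x)}$. The class 3-EXPSPACE allows space $\exp_3(s^{O(1)})$ on inputs of size $s$, and hardness for it refers to polynomial-time reductions. Ackermann is the class $\mathbf{F}_\omega$ of \cite{Schmitz}. It is closed under primitive recursive reductions, which we use for hardness, and no problem that is hard for it is primitive recursive.

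A \defterm{counter machine} has finitely many control states, including an initial and a target state, and counters over $\mathbb{N}$ that start at zero. In a \defterm{VASS} (vector addition system with states), a transition may increment a counter or decrement a positive one. We also consider zero tests, resets, and transfers; a transfer adds one counter to another and resets the former. The machine \emph{covers} if some run reaches the target, and \emph{clears} if some run reaches it with all counters zero. We use the following results.

\begin{itemize}
\item[(F1)] Covering for VASS is EXPSPACE-hard under polynomial-time reductions \cite{Lipton}. It is in EXPSPACE, and a VASS of size $s$ that covers does so within $\exp_2(s^{O(1)})$ steps \cite{Rackoff}.
\item[(F2)] Clearing for VASS is Ackermann-hard \cite{CO,Leroux}. It remains decidable \cite{Reinhardt}, and in Ackermann \cite{GCL}, when one counter can be tested for zero. This upper bound extends to covering, by allowing decrements at the target.
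\item[(F3)] Covering is Ackermann-hard for VASS with resets \cite{Schnoebelen}, and in Ackermann for VASS with transfers \cite{FFSS,Schmitz}.
\item[(F4)] Clearing is undecidable for machines with two counters that can both be tested for zero \cite{Minsky}.
\end{itemize}

\section{A Counter Abstraction for HTN Acting}

In a trace of a batch, each task, each constraint, and each couple other than the top-level one stems from one task of the batch. Those that stem from the same task form a \defterm{component} of the configuration.

Within a component, we name a task by the sequence of labels in $\DD$ that leads to it. This is unambiguous because a body is tried at most once for each occurrence of a task. As $\DD$ is non-recursive, there are $\exp_1(|P|^{O(1)})$ names. Each name accounts for at most $|P|$ constraints and one couple, and each of these refers to at most two sets of names. A component can therefore be written with $\exp_1(|P|^{O(1)})$ bits. Let $K$ be the set of all such descriptions, so that $|K|\leq\exp_2(|P|^{O(1)})$.

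The following proposition lists the ways in which components interact.

\begin{proposition}\label{prop:local}
The following hold in any trace of a batch.
\begin{itemize}
\item[(a)] The executions available to a component, and their results for that component and the state, depend only on the component, the state, the mode, and whether the configuration is frozen.
\item[(b)] A reduction or replacement opens no constraint, and changes neither the state nor another component.
\item[(c)] An action changes another component only by removing its open after state-constraints and by releasing waits.
\end{itemize}
\end{proposition}
\begin{proof}
No constraint links tasks of different components, and neither does any couple except the top-level one. That couple cannot be replaced and never makes a replacement a jump. The only constraints of other components that bear on applicability, and thus on blocking, are those that can freeze the configuration. This gives (a). For (b), these executions add a fresh body, substitute non-empty sets of pending labels for pending labels, and drop constraints, all within one component. None of this opens a constraint. Part (c) is immediate from the definition of execution via action.
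\end{proof}

We can now obtain all of our upper bounds from one construction.

\begin{theorem}\label{thm:upper}
For systems of rank 0, unsafety is in 3-EXPSPACE and the cut-off is at most $\exp_4(|P|^{O(1)})$. For systems of rank 1, unsafety is in Ackermann.
\end{theorem}
\begin{proof}
There is at most one protected atom; call it $p$. We build a counter machine whose control holds the current state $\II'$, the component $c$ that executed the latest action, and the truth value $v$ that $p$ had just before that action. Initially $c$ is the component of $(0:\nop)$ and $v$ is arbitrary. For each $\kappa\in K$, counter $z_\kappa$ holds the number of other components with description $\kappa$. A further counter $h$ holds the number of these counted components that contain an open protection. The machine starts by choosing a batch, incrementing the counters of unreduced requests as often as it likes.

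By Proposition~\ref{prop:local}(b,c), a counted component has no open after state-constraint. Moreover, its open protections were already open when the latest action was executed. The configuration was not frozen then, so they all demand that $p$ has value $v$. Hence the configuration is frozen exactly when
\begin{itemize}
\item a constraint of $c$ freezes it; or
\item $h>0$ and the value of $p$ in $\II'$ differs from $v$.
\end{itemize}
The machine checks $h=0$ with a zero test, and $h>0$ with a decrement followed by an increment.

To simulate an execution, the machine determines whether the configuration is frozen. It selects either $c$ or, by a decrement, a counted component, and then an execution available to it according to Proposition~\ref{prop:local}(a). After a reduction or replacement, the result is returned to the control or the counters, whichever it came from. After an action, $\II'$ and $v$ are updated and the result becomes the new $c$. If the old $c$ was not the selected component, it is added to the counters without its open after state-constraints. Counter $h$ is adjusted accordingly.

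It remains to release waits after an action. Let $\rho(\kappa)$ be $\kappa$ without the open waits that $\II'$ releases. The machine applies $\rho$ to $c$, and transfers $z_\kappa$ to $z_{\rho(\kappa)}$ for each $\kappa\neq\rho(\kappa)$. The order is immaterial because $\rho$ is idempotent. Between simulated executions, the machine may move to its target if $\bad\in\II'$.

This machine covers exactly when $P$ is unsafe, and it can be built in time $\exp_2(|P|^{O(1)})$. If no atom is protected, then $h$ is always zero and the zero test can be omitted. If there are no waits, then there are no transfers.

The transfers can also be eliminated in mode \emph{none}. We replace them with optional moves, available between simulated executions, that take one unit from $z_\kappa$ to $z_{\rho(\kappa)}$. Repeating these moves reproduces the transfers. Conversely, by induction, any run of the new machine is matched by a trace with the same states and components, except that its components may lack some open waits. A wait only adds a condition to an action, so each reduction and action of the run remains available in the trace.

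At rank 0 we thus obtain a VASS. Both claims follow from (F1), since choosing a batch of size $N$ takes $N$ steps. At rank 1 we obtain either a VASS with one tested counter or a VASS with transfers, and we apply (F2) or (F3).
\end{proof}

\section{Lower Bounds}

Our constructions have two parts: requests that store data, and a finite controller that inspects the actions of those requests.

A \defterm{signal} is an action $a$ with precondition $\neg f_a\land\neg\bad$, whose only effect is to add the atom $f_a$, its \emph{flag}. All flags are initially false.

\begin{definition}[Controller]
A \defterm{controller} has finitely many locations and Boolean variables, all represented by atoms, and a finite set of rules. One location is initially true. Another is $\bad$, and no rule leaves it. A \defterm{rule} is an action that moves from one location to another, may test and set variables, and may \defterm{accept} one signal. A rule that accepts $a$ requires $f_a$ to be the only true flag, and deletes it. Any other rule requires all flags to be false. For each rule $r$, the set $E$ contains a request whose only body is $\tuple{r;\nop}$.
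\end{definition}

A \defterm{witness} is a trace of a batch whose last execution is a rule entering $\bad$. A system built in this way is unsafe exactly when it has a witness. The next proposition shows that no signal in a witness escapes the controller.

\begin{proposition}\label{prop:signal}
In a witness:
\begin{itemize}
\item[(a)] each signal is accepted by the next rule executed, with no other signal in between, so the sequences of executed and accepted signals coincide; and
\item[(b)] before the last execution, the precondition of a signal $a$ can be false only if the most recently executed signal is $a$.
\end{itemize}
\end{proposition}
\begin{proof}
Only rules delete flags, and no rule is applicable when two flags are true. Since a witness ends with a rule, two flags are never true together. While $f_a$ is true, $a$ cannot be repeated, and every applicable rule accepts $a$. Finally, $a$ can be accepted only while $f_a$ is true. Both claims follow.
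\end{proof}

Conversely, a run of the controller gives a trace whenever the other requests can supply its signals and the configuration is never frozen. We include one request for each use of a rule, and execute each signal just before the rule that accepts it.

To \defterm{pulse} a variable that is otherwise always true, the controller deletes it with one rule and adds it with the next. Neither rule accepts a signal, so in a witness no signal occurs between them.

\subsection*{Protections as Zero Tests}

Our first bound generalises the defrosting of the sample bay.

\begin{theorem}\label{thm:prot}
In every mode, and without waits, unsafety is Ackermann-hard with one protected atom and undecidable with two.
\end{theorem}
\begin{proof}
For each counter $j$ of a given machine, we use a request whose only body is $\tuple{\M{inc}_j;\M{dec}_j}$, with the protection $(\M{inc}_j,p_j,\M{dec}_j)$. Both actions are signals, and $p_j$ is an initially true variable. No task has two methods, so the mode is irrelevant.

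The controller follows the transitions of the machine, accepting $\M{inc}_j$ for an increment and $\M{dec}_j$ for a decrement. By Proposition~\ref{prop:signal}(a), the value of counter $j$ is the number of its requests that lie between their two actions. Signal $\M{dec}_j$ is available exactly when this number is positive. The second rule of a pulse is applicable exactly when no protection of the pulsed atom is open.

Given a VASS, let all $p_j$ be one atom, which the controller pulses on its way from the target to $\bad$. Given a two-counter machine, let $p_1$ and $p_2$ be distinct, pulse $p_j$ to test counter $j$, and pulse each of them at the end. In both cases the system is unsafe exactly when the machine clears. The claims follow from (F2) and (F4).
\end{proof}

\subsection*{Recovery as a Reset}

We now represent a unit of a counter by a request that is \emph{still able to fail}, so that releasing waits resets the counter. The reports in our example do not suffice for this, because they could all be replaced before the reset. We prevent early replacement by leaving each request with two different primary signals. By Proposition~\ref{prop:signal}(b), a couple containing two such signals cannot be blocked before the end of a witness, unless the configuration is frozen.

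\begin{theorem}\label{thm:wait}
In both modes with recovery, and with waits, unsafety is Ackermann-hard with no protected atom and undecidable with one.
\end{theorem}
\begin{proof}
Take a VASS with resets. For each counter $j$ we use a request whose only body is $\tuple{\M{inc}_j;T_j;\M{dec}_j}$. Task $T_j$ has the two bodies
\begin{align*}
d_j&=\tuple{\M{arm}_j;\{x_j,y_j\};\M{ok}_j;\nop},\\
d'_j&=\tuple{\M{rec}_j;\nop},
\end{align*}
and $d_j$ has the wait $\neg(\M{arm}_j,q_j,\nop)$, where $q_j$ is an initially true variable. All of these actions except $\nop$ are signals. The controller follows the machine, and enters $\bad$ from its target. It simulates
\begin{itemize}
\item an increment by accepting $\M{inc}_j\cdot\M{arm}_j$;
\item a decrement by accepting $x_j\cdot y_j\cdot\M{ok}_j\cdot\M{rec}_j\cdot\M{dec}_j$; and
\item a reset by pulsing $q_j$.
\end{itemize}

Call a request \emph{untouched} if it has executed no action, and \emph{finished} if it has no pending task. A request for counter $j$ is \emph{parked} if it is pursuing $d_j$ and has executed exactly $\M{inc}_j$ and $\M{arm}_j$. It is \emph{live} if it is parked and its wait has not been released. No configuration is frozen, so a parked request cannot be replaced. It stays parked until it executes $x_j$ or $y_j$.

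We claim that in a witness, after each simulated transition, every request for counter $j$ is untouched, parked or finished, and the number of live ones is the value of the counter. There are three cases in the induction.

In an increment, $\M{inc}_j$ is executed by an untouched request. Only that request can then execute $\M{arm}_j$, and it becomes live because $q_j$ is true. In a reset, the waits of all parked requests for $j$ are released.

In a decrement, $\M{ok}_j$ must be preceded by $x_j$ and $y_j$ in the same body. Hence a single parked request executes all three. The others remain untouched, parked or finished, so this request also executes $\M{rec}_j$ and $\M{dec}_j$, and finishes. Its body $d_j$ must therefore have been replaced after $\M{ok}_j$, with the final $\nop$ as its only pending task. That $\nop$ was inapplicable, which is possible only if the wait was still present. Thus the request was live: the counter was positive and has decreased by one.

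A witness therefore describes a covering run. Conversely, any covering run yields a witness. We always reduce $T_j$ with $d_j$, and for a decrement we select a live request and replace $d_j$ after $\M{ok}_j$. This is not a jump, because $d_j$ contains only actions. The first claim follows from (F3).

For the second claim, take a two-counter machine and simulate each zero test by a reset. Add the protection $(\M{inc}_j,p,\M{dec}_j)$ to the request for each counter, with the same initially true variable $p$, and pulse $p$ only on the way from the target to $\bad$. No configuration is frozen before that pulse, so the analysis above applies up to it.

Replacing a body of $T_j$ does not remove the new protection. Hence the pulse can be completed exactly when no request is parked at its start. We showed that only live requests ever finish, so a request whose wait is released stays parked until then. It follows that the pulse can be completed exactly when every reset was applied to a zero counter and both counters end at zero. Thus the system is unsafe exactly when the machine clears, and (F4) applies.
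\end{proof}

\subsection*{Requests as Long Words}

To match Theorem~\ref{thm:upper} at rank 0, we need doubly exponentially many counters. We obtain them by storing a word of exponential length in a single request.

Fix $k,g\geq1$, and let $\Sigma=\{0,1\}^g$ and $\ell=k+g$. A \defterm{store} comprises the request $\M{word}$ and the methods below, where $b\in\{0,1\}$, $W_0$ stands for $C_1$, and all actions except $\nop$ are signals.
\begin{align*}
\M{word}&\to\tuple{\M{beg};W_k;\M{end}}\\
W_i&\to\tuple{\{W_{i-1},W_{i-1}\};\nop}&&(1\leq i\leq k)\\
C_i&\to\tuple{w_{i,b};C_{i+1};r_{i,b}}&&(1\leq i\leq\ell)\\
C_{\ell+1}&\to\tuple{\{x,y\};\nop}
\end{align*}
The $2^k$ occurrences of $C_1$ below a request are its \defterm{cells}. A cell records a string $v\in\{0,1\}^\ell$ in its choice of methods. It is written and read by the \emph{blocks}
\begin{align*}
\M{wr}(v)&=w_{1,v_1}\cdots w_{\ell,v_\ell},\\
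\M{rd}(v)&=x\cdot y\cdot r_{\ell,v_\ell}\cdots r_{1,v_1}.
\end{align*}
For a word $u\in\Sigma^{2^k}$ and $0\leq a<2^k$, let $u[a]\in\{0,1\}^\ell$ be the $k$-bit address $a$ followed by the letter of $u$ at that address. The \defterm{operations} of the store are the sequences
\begin{align*}
\M{put}(u)&=\M{beg}\cdot\M{wr}(u[0])\cdots\M{wr}(u[2^k-1]),\\
\M{get}(u)&=\M{rd}(u[0])\cdots\M{rd}(u[2^k-1])\cdot\M{end}.
\end{align*}
We think of these as adding and removing a copy of $u$ in an initially empty multiset. A sequence of operations is \defterm{legal} if each $\M{get}(u)$ finds a copy to remove.

Two things could go wrong: recovery could alter a cell, or a $\M{get}$ could mix the cells of different requests. The next proposition excludes both.

\begin{proposition}\label{prop:store}
Consider a system without state-constraints, in any mode, made of a controller and stores with disjoint signals and non-primitive tasks. If the signals of one store in a witness form a sequence of operations, then that sequence is legal. Conversely, the requests of a store can supply any legal sequence without replacements.
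\end{proposition}
\begin{proof}
No configuration is frozen, and only $C_1,\ldots,C_\ell$ have alternative methods. A cell is \emph{fresh} if it has executed no action, which includes cells not yet generated by reduction. It \emph{holds} $v$ if it has executed exactly $\M{wr}(v)$, with no replacement since its first action. It is \emph{spent} if it has been executed to completion.

If a cell holds a string, then its primary tasks are either $C_{\ell+1}$ alone or both $x$ and $y$, and these belong to all of its couples. By Proposition~\ref{prop:signal}(b), none of those couples is blocked. Thus the cell holds its string until it executes $x$ or $y$.

A request \emph{stores} $u$ if its cells hold the $2^k$ strings $u[a]$. We show by induction that after each operation every request is untouched, finished, or stores a word, and that the stored words form the intended multiset.

Consider $\M{put}(u)$. Signal $\M{beg}$ is executed by an untouched request, and only its cells can execute the blocks that follow. Suppose that at the start of a block $\M{wr}(v)$ each of them is fresh or holds a string. Then $w_{1,v_1}$ is executed by a fresh cell $c$. After $c$ has executed $w_{i,v_i}$ with $i<\ell$, it is the only cell that can execute $w_{i+1,v_{i+1}}$. Until it does so, its only primary task is $C_{i+1}$ or some $w_{i+1,b}$, and the latter is applicable by Proposition~\ref{prop:signal}(b). Hence $c$ is not blocked, and it ends up holding $v$. The other fresh cells remain fresh, even if their bodies are replaced. After $2^k$ blocks the request stores $u$.

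Now consider $\M{get}(u)$, and the cells of the requests that store words when it begins. Suppose that at the start of a block $\M{rd}(v)$ each of them holds a string or is spent. Signal $r_{\ell,v_\ell}$ must be preceded by $w_{\ell,v_\ell}$, $x$ and $y$ within one refinement of $C_\ell$. The block contains no $w$ signal. Hence a single cell $c$, which held a string, executes $x$, $y$ and $r_{\ell,v_\ell}$ without a replacement, and the other cells keep their status. After $c$ has executed $r_{i,v_i}$ with $i>1$, its only primary task is its pending signal $r_{i-1,b}$. This is applicable by Proposition~\ref{prop:signal}(b), so $c$ is not blocked. No other cell can execute an $r$ signal, and so $b=v_{i-1}$. Thus $c$ held $v$, and it is spent at the end of the block.

After the $2^k$ blocks, exactly $2^k$ of these cells are spent. Signal $\M{end}$ requires a request all of whose $2^k$ cells are spent. The cells that were read therefore belong to one request. That request stored $u$, and is now finished.

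For the converse, use a new request for each $\M{put}(u)$, choosing the methods that spell its blocks. For each $\M{get}(u)$, use a request that stores $u$.
\end{proof}

We use stores to simulate a \defterm{bag machine}. This is a nondeterministic Turing machine with one tape of fixed length, and an initially empty multiset called its bag. The tape has a binary \emph{record} track. One special instruction adds the contents of this track to the bag. Another removes a copy of those contents from the bag, and is available only if there is one.

\begin{proposition}\label{prop:bag}
For each language $L$ in 3-EXPSPACE, there are a bag machine and a polynomial $k$ such that the machine accepts a word $\alpha$, on a tape of length $2^{k(|\alpha|)}$, exactly when $\alpha\in L$.
\end{proposition}
\begin{proof}
Let $L$ be decidable in space $\exp_3(\pi(|\alpha|))$ for a polynomial $\pi$ with $\pi(s)\geq s$, and let $N=\exp_2(\pi(|\alpha|))$. Padding each $\alpha$ to length $N$ turns $L$ into a language in EXPSPACE. By (F1), a Turing machine running in time polynomial in $N$ maps the padded word to a VASS that covers exactly when $\alpha\in L$. For a suitable constant $e$, a \emph{long tape} of $N^e$ cells suffices to compute this VASS, to number its counters, and to follow its control states.

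Numbers up to $N^e$ have $O(2^{\pi(|\alpha|)})$ bits. Any fixed number of them therefore fit on the tape of the bag machine if $k=\pi+O(1)$. The machine keeps the long tape in its bag, as one record $(\M{tape},i,\sigma)$ for each cell $i$ with symbol $\sigma$, written in a fixed format. It first adds the records for the padded input and the blank cells. To access cell $i$, it guesses $\sigma$, removes that record, and adds the updated one.

In this way the machine computes the VASS and then guesses a run of it. It increments or decrements counter $j$ by adding or removing the record $(\M{counter},j)$, and accepts on reaching the target.
\end{proof}

\begin{theorem}\label{thm:three}
In every mode, unsafety is 3-EXPSPACE-hard, even without state-constraints.
\end{theorem}
\begin{proof}
Fix a language $L$ and its bag machine from Proposition~\ref{prop:bag}. Given $\alpha$, let $k=k(|\alpha|)$. We encode the tape, with the control state marked at the head position, as a word of length $2^k$ over a fixed alphabet $\Sigma=\{0,1\}^g$. We call this a \emph{snapshot}. Records are encoded using two letters of $\Sigma$. The system has three disjoint stores $A_0$, $A_1$ and $B$.

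The controller works in \emph{sweeps}, each of which performs at most one operation on each store. A sweep first accepts the $\M{beg}$ signals of its operations. It then counts through the addresses using $k$ variables. At each address it guesses one letter for each operation, and accepts the corresponding blocks one after another. Finally it accepts the $\M{end}$ signals. Along the way it runs a finite automaton on the tuples of guessed letters, and it continues only if that automaton accepts.

The first sweep puts the initial snapshot into $A_0$, using an automaton with $O(|\alpha|+1)$ states. Each later sweep selects an instruction, gets a word from one $A_i$, and puts a word into the other. If the instruction uses the bag, the sweep also performs the corresponding operation on $B$. A fixed automaton checks that the second word results from the first by that instruction, and that the word for $B$, if any, is the record track of the first. After a sweep that puts an accepting snapshot, the controller enters $\bad$.

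Accepting a block and incrementing the address each need $O(k)$ rules, so the system can be built in polynomial time. Apply Proposition~\ref{prop:store} to each store in a witness. Between sweeps, $A_0$ and $A_1$ together contain exactly the latest snapshot, and $B$ contains the bag. The witness therefore describes an accepting computation. Conversely, an accepting computation gives legal sequences of operations, and hence a witness without replacements. Thus, in every mode, the system is unsafe exactly when $\alpha\in L$.
\end{proof}

\section{Properties of Cut-Offs}

We can now say how far Theorem~4 of \cite{deSilva} can be strengthened. A \defterm{class} of request systems is obtained by fixing the mode, the number of protected atoms, and whether waits occur. All systems in a class have the same rank.

\begin{theorem}\label{thm:main}
Fix a class of propositional, non-recursive request systems, and let $F(s)$ be the largest cut-off of its systems of size at most $s$.
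\begin{itemize}
\item At rank 0, unsafety is 3-EXPSPACE-complete. Moreover, $F(s)\leq\exp_4(s^{O(1)})$, and there is an $\varepsilon>0$ such that $F(s)>\exp_4(s^\varepsilon)$ for infinitely many $s$.
\item At rank 1, unsafety is Ackermann-complete, and $F$ is computable but has no primitive recursive upper bound.
\item At rank 2 or more, unsafety is undecidable, and $F$ has no computable upper bound.
\end{itemize}
\end{theorem}
\begin{proof}
The complexity claims, and the upper bound on $F$ at rank 0, follow from Theorems~\ref{thm:upper}--\ref{thm:three}. If a class calls for more protected atoms or waits than a construction uses, we place them in a method of an unused task.

By Proposition~\ref{prop:local}, the traces of batches of size at most $N$ can be explored by storing the state and the number of components with each description. At any rank, this takes nondeterministic space
\begin{equation}\label{eq:space}
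\exp_2(|P|^{O(1)})\cdot\log(N+2).
\end{equation}
A computable upper bound on $F$ would thus make unsafety decidable, and a primitive recursive one would make it primitive recursive. This proves the negative claims at ranks 1 and above. At rank 1 we can compute $F$ by deciding which systems are unsafe and trying larger and larger batches for those that are.

At rank 0, the space hierarchy theorem gives a language $L$ that is decidable in space $\exp_3(m^2)$ but not in space $O(\exp_3(m))$, where $m$ is the input length. Let its reduction to unsafety produce systems of size at most $m^e$ for large $m$, and let $\varepsilon=1/(2e)$. Suppose that $F(s)\leq\exp_4(s^\varepsilon)$ for all large $s$. By \eqref{eq:space}, $L$ is then decidable in nondeterministic space $\exp_2(m^{O(1)})\cdot\exp_3(\lceil\sqrt m\,\rceil)$. By Savitch's theorem it is decidable in space $O(\exp_3(m))$, a contradiction.
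\end{proof}

Theorem~3 of \cite{deSilva} shows that recovery can yield successful traces that are not plans. Our last result shows that, once the batch may vary, recovery also affects whether success is decidable. We now read $\bad$ as a goal, and call a system \defterm{completable} if some batch has a successful trace whose last state contains this atom.

\begin{theorem}
For propositional, non-recursive systems without protections, in which waits are allowed, completability is Ackermann-complete in mode \emph{none} and undecidable in both modes with recovery.
\end{theorem}
\begin{proof}
In mode \emph{none}, the machine of Theorem~\ref{thm:upper} is a VASS. Let it enter its target only if, in addition, $c$ has no pending task. At the target, let it decrement the counters of components with no pending task. It then clears exactly when the system is completable, and (F2) gives the upper bound.

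For the lower bounds, take the VASS construction of Theorem~\ref{thm:prot} and the two-counter construction of Theorem~\ref{thm:wait}, respectively. Omit the protections and the final pulse. A successful trace that reaches $\bad$ has a witness as a prefix, after which no signal is applicable. A pending $\M{dec}_j$ can then be neither executed nor discarded by replacement. Hence every request that executed $\M{inc}_j$ has finished by the end of the witness. This is the condition that the omitted pulse checked, so the machine clears.

Conversely, a clearing run gives a witness for the batch comprising just the requests that it uses. Executing the remaining $\nop$ actions makes this trace successful.
\end{proof}

\section{Discussion and Future Work}

Forbidding recursion makes each propositional request finite, but it does not make an agent that accepts requests verifiable. Two protected atoms already rule out a computable cut-off, with bodies of only two actions. Waits can be added at no cost in complexity when there is no recovery, because releasing a wait then only enables behaviour. Recovery lets the agent detect that a wait has \emph{not} been released, and this raises the rank by one, whether or not jumps are allowed.

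Several questions remain. The proofs of Theorems~\ref{thm:wait} and~\ref{thm:three} use unordered pairs of tasks, so they do not settle the case where every body is totally ordered. Our upper bounds are proved only for propositional domains. Finally, safety here ranges over all the choices that the semantics leaves to the agent. It would be useful to know which natural policies for scheduling and recovery admit small cut-offs.

\end{document}
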